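\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title{Path-dependent Hamilton--Jacobi equations:\\ A solvability criterion on compact sets\\ and exact domains of dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine on which compact sets $D$ of continuous paths the Cauchy problem for a path-dependent Hamilton--Jacobi equation has a viscosity $D$-solution for every continuous terminal functional. The Hamiltonian is continuous and Lipschitz in the path, in the supremum norm, with a constant that grows at most linearly in the gradient variable. The problem is solvable for all data if and only if $D$ is invariant under the delay equations whose right-hand sides are averages of the gradient of the Hamiltonian. If invariance fails, the solvable data form a nowhere dense set, which is empty for Hamiltonians convex or concave in the gradient variable. On an invariant set, the domain of dependence of a point is exactly the closure of the set of concatenated trajectories of these equations. We deduce that, on equi-Lipschitz sets, solvability for all data forces the Hamiltonian to be Lipschitz in the gradient variable. For continuous Hamiltonians independent of the path, a family of compact sets giving solvability for all data exists exactly when this Lipschitz constant is integrable in time.
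\end{abstract}

\noindent\textit{Keywords:} path-dependent Hamilton--Jacobi equation, coinvariant derivatives, viscosity solution, existence theorem, invariance, domain of dependence.

\noindent\textit{2020 MSC:} 35R15, 35F21, 35D40, 49L25.

\section{Introduction}

Path-dependent Hamilton--Jacobi equations with coinvariant derivatives are the Bellman and Isaacs equations of time-delay systems; see the survey \cite{GL}. Their state space is not locally compact. One established definition of a viscosity solution, adapted by Lukoyanov \cite{L07,L10} from an idea of Soner \cite{Soner}, therefore takes the extrema against test functionals over a compact set $D$ of paths. The set $D$ runs through a family with dense union. Gomoyunov \cite{G} recently proved that such a solution is determined by its terminal values, for general families of equi-Lipschitz compact sets. His assumptions leave the family almost arbitrary and impose no Lipschitz condition on the Hamiltonian $H$ in the gradient variable.

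This freedom leads to our question: \emph{for which pairs $(H,D)$ does a solution exist?} The definition imposes both viscosity inequalities at every nonterminal point of $D$, however thin $D$ may be. In a state-constraint problem \cite{CL}, only one inequality is imposed up to the boundary. So the problem on $D$ may be overdetermined. The existence results known to us give sufficient conditions, either for particular families \cite{L07,L10,Kaise,Zhou} or for minimax solutions \cite{GLP,BK,G2}. We have found no necessary and sufficient condition in the literature.

We give one for arbitrary compact sets, when $H$ is continuous and satisfies the Lipschitz condition in the path used in \cite[Theorem 3.1]{G}. Averaging $\nabla_sH(t,x,s)$ over $s$ against a smooth probability density gives a vector field that is Lipschitz in the path, even if $H$ is not differentiable. We call its trajectories \emph{averaged characteristics}. The Cauchy problem on $D$ is solvable for all continuous data if and only if $D$ is invariant under them. Otherwise, the solvable data are nowhere dense (Theorem \ref{T1}). On invariant sets, the same curves give the exact domain of dependence, with no convexity assumption (Theorem \ref{T2}).

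In particular, the Lipschitz condition in the gradient variable, which \cite{G} removes from the uniqueness theory, is necessary for solvability for all data on the sets considered there (Corollary \ref{C1}). A separate estimate shows that quadratic Hamiltonians have no solutions of this type for any data (Proposition \ref{P}). Theorem \ref{T3} and Corollary \ref{C2} treat families of sets.

The necessity proofs use a feature of path dependence. Adding to the terminal data a functional of the path stopped at time $\tau$ adds the same functional to the solution at time $\tau$. Hence the values of a solution at an intermediate time can be prescribed, which in general is impossible for nonlinear equations in finite dimensions. Sufficiency follows from Perron's method \cite{Ishii} and a Nagumo-type invariance lemma. Our penalty functional is that of \cite[Section 4]{G}, which builds on \cite{Zhou}, with one added constant.

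Section \ref{S2} contains the definitions. Section \ref{S3} states the results and relates them to earlier work. Section \ref{S4} develops the tools, and Section \ref{S5} proves the results.

\section{Cauchy problem, viscosity solutions, and averaged characteristics}\label{S2}

Fix $n\in\mathbb N$, $T>0$, $h\ge0$, and let $C=C([-h,T],\R^n)$ with the supremum norm $\|\cdot\|_\infty$. The Euclidean norm is $\|\cdot\|$. We write $x^t=x(\cdot\wedge t)$ for the stopped path. A mapping of $(t,x)$ is \emph{non-anticipative} if it depends only on $(t,x^t)$.

Let $\Lip(t,x)$ consist of the paths $z$ that satisfy $z^t=x^t$ and are Lipschitz on $[t,T]$. A continuous functional $\psi\colon[0,T]\times C\to\R$ is \emph{$ci$-smooth} if there are continuous mappings $\partial_t\psi$, $\nabla\psi$ on $[0,T)\times C$ such that
\[
\psi(t+\delta,z)-\psi(t,x)=\partial_t\psi(t,x)\,\delta+\langle\nabla\psi(t,x),z(t+\delta)-x(t)\rangle+o(\delta),\qquad\delta\downarrow0,
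\]
for all $t<T$, $x\in C$, $z\in\Lip(t,x)$. Then $\psi$, $\partial_t\psi$, and $\nabla\psi$ are non-anticipative. Given a non-anticipative Hamiltonian $H(t,x,s)$, $s\in\R^n$, put
\[
\cH\psi(t,x)=\partial_t\psi(t,x)+H(t,x,\nabla\psi(t,x)).
\]
We study the Cauchy problem
\begin{equation}\label{CP}
\cH\varphi=0,\qquad\varphi(T,\cdot)=\sigma .
\end{equation}

All compact sets below are non-empty. For a compact $D\subset C$ and $\theta\in[0,T)$, the \emph{domain}
\[
G_\theta(D)=\{(t,x^t):t\in[\theta,T],\ x\in D\}
\]
is compact in $[0,T]\times C$. Put $G(D)=G_0(D)$. We identify $(t,x)$ with $(t,x^t)$, and represent points of a domain by paths $x\in D$. Continuous functions on $G(D)$ are the same as continuous non-anticipative functionals on $[0,T]\times D$. For $g=(t,x)\in G(D)$, let
\[
D(g)=\{y\in D:y^t=x^t\}.
\]

\begin{definition}\label{D1}
Let $G$ be a domain. An upper semicontinuous $u\colon G\to[-\infty,+\infty)$ is a \emph{subsolution on $G$} if $\cH\psi(t,x)\ge0$ whenever $\psi$ is $ci$-smooth and $u-\psi$ attains a finite maximum over $G$ at $(t,x)$ with $t<T$. A lower semicontinuous $w\colon G\to(-\infty,+\infty]$ is a \emph{supersolution} if $\cH\psi\le0$ at the corresponding minima. A \emph{solution} is a continuous real-valued function with both properties. A solution on $G(D)$ is called a \emph{viscosity $D$-solution}.
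\end{definition}

If $D$ is closed under stopping, that is, $x^t\in D$ for all $x\in D$ and $t \in [0,T]$, this is the notion of solution in \cite[Definition 2.1]{G}. Let $C(D)$ be the space of continuous real functions on $D$. Let $\Sigma(D)$ be the set of $\sigma\in C(D)$ for which \eqref{CP} has a viscosity $D$-solution.

We use the following assumptions from \cite{G}.
\begin{itemize}
\item[(A.1)] $H$ is continuous on $[0,T]\times D\times\R^n$.
\item[(A.2)] There is $\lambda>0$ such that, for all $t\in[0,T]$, $x,y\in D$, $s\in\R^n$,
\[
|H(t,x,s)-H(t,y,s)|\le\lambda(1+\|s\|)\|x^t-y^t\|_\infty .
\]
\end{itemize}

Let $\cR$ be the set of smooth compactly supported probability densities on $\R^n$. For $\rho\in\cR$, define
\begin{equation}\label{frho}
f_\rho(t,x)=-\int_{\R^n}H(t,x,s)\nabla\rho(s)\rd s .
\end{equation}
If $H$ is continuously differentiable in $s$, this equals $\int\nabla_sH(t,x,s)\rho(s)\rd s$. Under (A.1) and (A.2), $f_\rho$ is continuous on $[0,T]\times D$ and Lipschitz with respect to $\|x^t-y^t\|_\infty$.

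\begin{definition}\label{D2}
A \emph{$\rho$-characteristic from $(t,x)$} is a path $z$ with $z^t=x^t$ and $\dot z(\xi)=f_\rho(\xi,z)$ on $[t,T]$. The domain $G_\theta(D)$ is \emph{invariant} if, for every $\rho\in\cR$ and $(t,x)\in[\theta,T)\times D$, the set $D$ contains a $\rho$-characteristic from $(t,x)$. The set $D$ is invariant if $G(D)$ is.
\end{definition}

By Gronwall's inequality, $D$ contains at most one such path. A \emph{piecewise characteristic from $(t,x)$} is a path $z$ with $z^t=x^t$ that solves $\dot z=f_{\rho_j}(\xi,z)$, $\rho_j\in\cR$, on the $j$-th interval of some finite partition of $[t,T]$.

A pair $(p,q)\in\R\times\R^n$ is a \emph{normal} to a domain $G$ at $(t,x)$, $t<T$, if $(p,q)=(\partial_t\psi,\nabla\psi)(t,x)$ for some $ci$-smooth $\psi$ attaining its maximum over $G$ at $(t,x)$. The normals at a point form a cone. The \emph{normal condition} on $G$ is
\begin{equation}\tag{N}\label{N}
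p+H(t,x,s+q)-H(t,x,s)\le0\quad\text{for all $s\in\R^n$ and all normals $(p,q)$ at all $(t,x)$.}
\end{equation}

Finally, for fixed $(t,x)$ and any $(p,q)$,
\begin{equation}\label{avg}
\begin{aligned}
&p+\langle q,f_\rho(t,x)\rangle\le0\quad\forall\rho\in\cR\\
&\qquad\Longleftrightarrow\quad \mu p+H(t,x,s+\mu q)-H(t,x,s)\le0\quad\forall s\in\R^n,\ \mu>0 .
\end{aligned}
\end{equation}
Indeed, the smooth function $r\mapsto\int H(t,x,s+r)\rho(s)\rd s$ has gradient $f_{\rho(\cdot-r)}(t,x)$. For the direct implication, integrate this gradient from $0$ to $\mu q$ and let $\rho$ concentrate at $s$. For the converse, integrate against $\rho$ and differentiate at $\mu=0$. In particular, $\sup_\rho\|f_\rho(t,x)\|$ is the Lipschitz constant, possibly infinite, of $H(t,x,\cdot)$.

\section{Main results}\label{S3}

\subsection{Local results}

\begin{theorem}\label{T1}
Let $D\subset C$ be compact and let {\rm(A.1)}, {\rm(A.2)} hold. Then \eqref{CP} has at most one viscosity $D$-solution, $\Sigma(D)$ is closed in $C(D)$, and the following are equivalent:
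\begin{itemize}
\item[\rm(i)] $\Sigma(D)=C(D)$;
\item[\rm(ii)] $\Sigma(D)$ is dense in some ball of $C(D)$;
\item[\rm(iii)] condition \eqref{N} holds on $G(D)$;
\item[\rm(iv)] $D$ is invariant.
\end{itemize}
If $H(t,x,\cdot)$ is convex for all $(t,x)$, or concave for all $(t,x)$, these are also equivalent to
\begin{itemize}
\item[\rm(v)] $\Sigma(D)\ne\varnothing$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T1}, let all paths in $D$ be $L$-Lipschitz on $[0,T]$. If $\Sigma(D)$ is dense in some ball, then $H(t,x,\cdot)$ is $L$-Lipschitz for every $(t,x)\in[0,T]\times D$.
\end{corollary}

The next result describes $\Sigma(D)$ for a subset $D$ of an invariant set. It also identifies the part of the data on which a value of the solution depends.

\begin{theorem}\label{T2}
Let $E\subset C$ be a compact invariant set on which {\rm(A.1)}, {\rm(A.2)} hold. For $\sigma\in C(E)$, denote the viscosity $E$-solution of \eqref{CP} by $\varphi_\sigma$.
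\begin{itemize}
\item[\rm(i)] Let $D\subset E$ be compact. A functional in $C(D)$ belongs to $\Sigma(D)$ if and only if all its extensions $\sigma\in C(E)$ give the same restriction $\varphi_\sigma|_{G(D)}$. This restriction is then its viscosity $D$-solution.
\item[\rm(ii)] Let $g_0=(t_0,x_0)\in[0,T)\times E$, and let $X(g_0)$ be the closure of the set of piecewise characteristics from $g_0$ in $E$. For a closed set $Y\subset E$, the implication
\[
\sigma=\sigma'\text{ on }Y\quad\Longrightarrow\quad\varphi_\sigma(g_0)=\varphi_{\sigma'}(g_0)
\]
holds for all $\sigma,\sigma'\in C(E)$ if and only if $Y\supset X(g_0)$.
\end{itemize}
\end{theorem}

Even a single solution restricts the growth of $H$. Assumption (A.2) is not needed for this.

\begin{proposition}\label{P}
Let $D\subset C$ be compact, let {\rm(A.1)} hold, and suppose that $\Sigma(D)\neq\varnothing$. For any $g_0=(t_0,x_0)\in[0,T)\times D$ and $t_1\in(t_0,T]$, there is $M$ such that, for all $s\in\R^n$,
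\[
\max_{[t_0,t_1]\times D(g_0)}H(\cdot,\cdot,s)\ge-M(1+\|s\|),\qquad
\min_{[t_0,t_1]\times D(g_0)}H(\cdot,\cdot,s)\le M(1+\|s\|).
\]
Consequently, $\Sigma(D)=\varnothing$ if $H(t,x,s)=\langle A(t,x)s,s\rangle+O(1+\|s\|)$ uniformly on $G(D)$, where the symmetric matrix $A$ is continuous and not identically zero on $G(D)$.
\end{proposition}

\subsection{Global results}

Call a family $\{D_i\}_{i\in I}$ of compact subsets of $C$ \emph{admissible} if each set is closed under stopping and their union is dense. Following \cite[Definition 2.2]{G}, a \emph{viscosity $\{D_i\}$-solution} is a continuous non-anticipative functional on $[0,T]\times C$ that restricts to a viscosity $D_i$-solution for each $i$. Call an admissible family \emph{solving} if \eqref{CP} has such a solution for every continuous $\sigma\colon C\to\R$. Consider the following assumptions.
\begin{itemize}
\item[(B.1)] $H$ is continuous on $[0,T]\times C\times\R^n$ and satisfies (A.2) on every compact set.
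\item[(B.2)] Every compact subset of $C$ lies in a compact invariant set closed under stopping.
\item[(B.3)] There are non-negative functions $c,c_R\in L^1(0,T)$, $R>0$, such that, for a.e.\ $t$ and all $x\in C$, $s,r\in\R^n$, $\mu>0$,
\begin{align*}
|H(t,x,s)-H(t,x,r)|&\le c_R(t)\|s-r\|\qquad\text{if }\|x^t\|_\infty\le R,\\
H(t,x,s+\mu x(t))-H(t,x,s)&\le\mu\,c(t)(1+\|x^t\|_\infty^2).
\end{align*}
\end{itemize}

\begin{theorem}\label{T3}
Let {\rm(B.1)} hold.
\begin{itemize}
\item[\rm(i)] Every member of a solving family is invariant.
\item[\rm(ii)] Under {\rm(B.2)}, an admissible family is solving if and only if all its members are invariant, and such families exist. Moreover, viscosity solutions with the same terminal functional coincide, even if they are defined through different admissible families.
\item[\rm(iii)] {\rm(B.3)} implies {\rm(B.2)}. If the functions $c_R$ are constant, there is a solving family each member of which is equi-Lipschitz on $[0,T]$.
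\end{itemize}
\end{theorem}

\begin{corollary}\label{C2}
Let $H=H(t,s)$ be continuous, and let $\ell(t)\in[0,+\infty]$ be the Lipschitz constant of $H(t,\cdot)$. A solving family exists if and only if $\int_0^T\ell(t)\rd t<+\infty$. A solving family of sets equi-Lipschitz on $[0,T]$ exists if and only if $\ell$ is bounded.
\end{corollary}

\subsection{Remarks}

\begin{remark}
The sets used in \cite{L10} (see \cite[Remark 3.1]{G}) consist of the Lipschitz paths with
\[
\|x(-h)\|\le k,\qquad\|\dot x(\xi)\|\le c\,(1+\|x^\xi\|_\infty)\quad\text{a.e.}
\]
Under (A.1) and (A.2), such a set $D$ has $\Sigma(D)=C(D)$ if and only if $H(t,x,\cdot)$ is Lipschitz with constant $c(1+\|x^t\|_\infty)$ on $[0,T]\times D$. Necessity follows from the bound on the speed of characteristics. Conversely, continuing a path with constant velocity shows that every normal satisfies $p+c(1+\|x^t\|_\infty)\|q\|\le0$, and this gives \eqref{N}. Thus the customary Lipschitz assumption is sharp for these sets, including its constant.
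\end{remark}

\begin{remark}
The Hamiltonian $H=\|s\|^2$ satisfies the assumptions of both global uniqueness results in \cite{G}, Theorems 3.7 and 3.8. By Proposition \ref{P}, it has no viscosity $D$-solution on any compact set, although $\varphi=0$ is a classical solution. This does not affect definitions that bound the gradients of the test functionals, such as those reviewed in \cite[Remarks 3.2 and 3.3]{G}.

For $H=(t^{2\beta}+\|s\|)^{1/2}$, $\beta>0$, we have $\ell(t)=t^{-\beta}/2$. A solving family exists exactly when $\beta<1$, and it cannot consist of equi-Lipschitz sets.
\end{remark}

\begin{remark}
Without convexity, $\Sigma(D)$ can be non-empty and nowhere dense. Let $n=2$ and $H=|s_1|-|s_2|$, and let $D$ consist of the $1$-Lipschitz paths vanishing on $[-h,0]$. Normals satisfy $p+\|q\|\le0$, and $|H(q)|\le\|q\|$. So $\varphi=0$ is a viscosity $D$-solution. But the Lipschitz constant of $H$ is $\sqrt2$, and Corollary \ref{C1} shows that $\Sigma(D)$ is nowhere dense.

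Also, piecewise characteristics cannot be replaced by all solutions of the inclusion $\dot z\in\operatorname{cl}\{f_\rho(t,z):\rho\in\cR\}$. For $n=1$ and $H=|x(t)|\wedge|s|$, we have $X(0,0)=\{0\}$. The right-hand side of the inclusion is $[-1,1]$ when $z(t)\ne0$, so $z(t)=(t\vee0)^2/(2T)$ solves it.
\end{remark}

\begin{remark}
The minimax existence theorem of \cite{G2}, which extends \cite{GLP} and the corresponding case of \cite{BK}, assumes that $H(t,x,\cdot)$ has Lipschitz constant $c(t)(1+\|x^t\|_\infty)$ with $c\in L^1$. Assumption (B.3) is weaker: it admits, for example, $H=\|s\|-\|x(t)\|^2\langle x(t),s\rangle$. On the other hand, \cite{BK,G2} allow measurable dependence on time, which we do not.

In finite dimensions, monotonicity of the Hamiltonian along normals goes back to Crandall and Newcomb \cite{CN}, as a sufficient condition for a part of the boundary to be irrelevant. Geometric obstructions to existence for a Dirichlet problem were found in \cite{CDGG}. Lemma \ref{Lnag} below is a path-space form of Bony's invariance theorem \cite{Bony}. For tangential viability conditions with memory, see \cite{Haddad,JK}.
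\end{remark}

\section{Penalty functional, comparison, and invariance}\label{S4}

Throughout this section, $G=G_\theta(D)$ is a domain and (A.1) holds. The substitution $u\mapsto-u$, $H(t,x,s)\mapsto-H(t,x,-s)$ exchanges subsolutions and supersolutions and preserves (A.1), (A.2), and \eqref{N}. We therefore state one-sided results for subsolutions only.

\subsection{Localization}

For $g=(\tau,y)$, put
\[
\gamma_g(t,x)=(t-\tau)^2+\|x(t)-y(\tau)\|^2+\int_{-h}^t\|x(\xi)-y^\tau(\xi)\|^2\rd\xi .
\]
This functional is $ci$-smooth and non-negative, and it vanishes only at $g$. Its derivatives are bounded on $G$ and, if $\tau<T$, vanish at $g$. Adding a large multiple of $\gamma_g$ to a test functional turns a local maximum at $g$ into a strict global one. So local extrema may be used in Definition \ref{D1}.

We also use the following immediate fact. A function is a subsolution on a domain $G'\subset G$ if and only if its extension by $-\infty$ is a subsolution on $G$.

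\begin{lemma}\label{Lstab}
Decreasing limits and uniform limits of subsolutions on $G$ are subsolutions. So is the upper semicontinuous envelope of the supremum of a family of subsolutions that is uniformly bounded above.
\end{lemma}

\begin{proof}
Let $u$ be the resulting function, and let $u-\psi$ have a finite strict maximum at $g=(t,x)$, $t<T$. In each case there are subsolutions $u_j$ and points $g_j\to g$ with $u_j(g_j)\to u(g)$. Moreover, $\limsup u_j(g_j')\le u(g')$ along any subsequence with $g_j'\to g'$. By compactness, the maximum points of $u_j-\psi$ converge to $g$. We have $\cH\psi\ge0$ at these points, hence at $g$.
\end{proof}

For $g_0=(t_0,x_0)\in G$, $t_0<T$, let $\Gamma=G_{t_0}(D(g_0))$, and let $\Gamma_{t_1}$ be the part of $\Gamma$ where $t\le t_1$. By equicontinuity of $D$, the set $\Gamma_{t_1}$ shrinks to $g_0$ as $t_1\downarrow t_0$.

\begin{lemma}\label{Lcone}
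Let $u$ be a subsolution on $G$. Then $u|_\Gamma$ is a subsolution on $\Gamma$. If $t_0<t_1\le T$ and a $ci$-smooth $\chi$ satisfies $\cH\chi\le c$ at the points of $\Gamma$ with $t<t_1$, then
\begin{equation}\label{test}
(u-\chi)(g_0)\le\max_{y\in D(g_0)}(u-\chi)(t_1,y)+c\,(t_1-t_0).
\end{equation}
\end{lemma}

\begin{proof}
Take $M>(\operatorname{diam}D)^2$ and put
\[
\pi(t,x)=\|x(-h)-x_0(-h)\|^2+\int_{-h}^t(t_0-\xi)_+\|x(\xi)-x_0(\xi)\|^2\rd\xi+M\int_t^T(t_0-\xi)_+\rd\xi .
\]
This functional is $ci$-smooth and non-negative, and its zero set in $G$ is $\Gamma$. On $G$,
\[
\nabla\pi=0,\qquad\partial_t\pi=(t_0-t)_+\bigl(\|x(t)-x_0(t)\|^2-M\bigr)\le0 .
\]
Hence $u-j\pi$, $j\in\mathbb N$, are subsolutions. They decrease to the extension of $u|_\Gamma$ by $-\infty$, and Lemma \ref{Lstab} gives the first claim.

For $c'>c$, the functional $\chi'=\chi+c'(t_1-t)$ satisfies $\cH\chi'<0$ on $\Gamma$ for $t<t_1$. So a finite maximum of $u-\chi'$ over $\Gamma_{t_1}$ is attained at time $t_1$. Letting $c'\downarrow c$ gives \eqref{test}.
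\end{proof}

Apply \eqref{test} and its counterpart to a solution $\varphi$ such that $\varphi(t_1,\cdot)=\chi(t_1,\cdot)$ on $D(g_0)$, where $t_1<T$. We obtain
\begin{equation}\label{exp}
\left|\frac{\varphi(g_0)-\chi(g_0)}{t_1-t_0}-\cH\chi(g_0)\right|\le\max_{\Gamma_{t_1}}|\cH\chi-\cH\chi(g_0)| .
\end{equation}
The right-hand side does not depend on $\varphi$ and tends to zero as $t_1\downarrow t_0$.

\subsection{Penalty functional}

Fix $\eta>0$. By equicontinuity and boundedness of $D$, every sufficiently large $k\ge1$ satisfies
\begin{equation}\label{keta}
2\|y(t)-y(\tau)\|^2<\eta+k(t-\tau)^2\qquad\forall y\in D,\ t,\tau\in[0,T].
\end{equation}
Define the following continuous mappings of $(t,x,\tau,y)$:
\begin{gather*}
a=\eta+k(t-\tau)^2+2\|x(t)-y(\tau)\|^2,\qquad m=\|x^{t\wedge\tau}-y^{t\wedge\tau}\|_\infty^2,\\
V=(a\vee m)+\frac{a^2}{a\vee m},\qquad(P,Q)=\frac{2a}{a\vee m}\bigl(2k(t-\tau),\,4(x(t)-y(\tau))\bigr).
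\end{gather*}
Formally setting $\eta=0$ and $k=2L^2+1$ gives the functional $V^L$ of \cite{G}. The constant $\eta$ allows us to dispense with Lipschitz continuity of the paths.

We have $V=2\eta$ when $(t,x^t)=(\tau,y^\tau)$. Since $V\ge2a$, we also have
\begin{equation}\label{Vb}
m\vee k(t-\tau)^2\le V\le2(a\vee m),\qquad\|Q\|\le4\sqrt V .
\end{equation}

\begin{lemma}\label{LV}
Let \eqref{keta} hold. For $y\in D$, the functional $V(\cdot,\cdot,\tau,y)$ is $ci$-smooth with derivatives $(P,Q)$. For $x\in D$, the functional $V(t,x,\cdot,\cdot)$ is $ci$-smooth with derivatives $(-P,-Q)$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove the first claim. The functional $a$ is $ci$-smooth in $(t,x)$, and its increments along $z\in\Lip(t,x)$ are $O(\delta)$. For fixed $m$, the expression $V$ is continuously differentiable in $a>0$, with derivative $2a/(a\vee m)$.

If $m<a$ at $(t,x)$, then $V=2a$ nearby, and the formula follows. If $m\ge a$, it suffices to show that $m$ is constant for a short time along every $z\in\Lip(t,x)$. This is clear if $t\ge\tau$. If $t<\tau$, it follows from continuity of $z-y$ and the strict inequality
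\[
\|x(t)-y(t)\|^2\le2\|x(t)-y(\tau)\|^2+2\|y(\tau)-y(t)\|^2<a\le m .\qedhere
\]
\end{proof}

\subsection{Comparison and invariance}

The next proof is the doubling argument of \cite[Theorem 3.1]{G}, in the localized form that we need.

\begin{lemma}\label{Lcomp}
Let {\rm(A.2)} hold, and let $u$ and $w$ be a subsolution and a supersolution on $G$. For $g_0=(t_0,x_0)\in G$ and $t_1\in[t_0,T]$,
\[
(u-w)(g_0)\le\max_{y\in D(g_0)}(u-w)(t_1,y).
\]
\end{lemma}

\begin{proof}
Suppose not. Then $t_0<t_1$, and for some small $\alpha>0$ the maximum
\[
b=\max_{\Gamma_{t_1}}\bigl(u-w-2\alpha(t_1-t)\bigr)
\]
is finite and is not attained at time $t_1$. Put $c=\max_{\Gamma_{t_1}}u-\min_{\Gamma_{t_1}}w-b+2$. For $\varepsilon\in(0,1)$, take $\eta=\varepsilon^2$. By (A.1), we can choose $k$ satisfying \eqref{keta} and
\begin{equation}\label{time}
|H(t,x,s)-H(\tau,x,s)|\le\varepsilon\quad\text{for }x\in D,\ \|s\|\le4\sqrt{c/\varepsilon},\ |t-\tau|\le\sqrt{c\varepsilon/k}.
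\end{equation}
Let $(t,x,\tau,y)$, depending on $\varepsilon$, maximize
\[
u(t,x)-w(\tau,y)-\alpha(2t_1-t-\tau)-V(t,x,\tau,y)/\varepsilon
\]
over $\Gamma_{t_1}\times\Gamma_{t_1}$. The maximum is at least $b-2\varepsilon$. So, at this point,
\begin{equation}\label{Veps}
V/\varepsilon\le u(t,x)-w(\tau,y)-\alpha(2t_1-t-\tau)-b+2\varepsilon\le c .
\end{equation}
By \eqref{Vb} and compactness, $(t,x)$ and $(\tau,y)$ have a common limit along a sequence $\varepsilon\to0$. By \eqref{Veps} and semicontinuity, this limit realizes $b$, and $V/\varepsilon\to0$. In particular, $t,\tau<t_1$ for small $\varepsilon$ in the sequence.

Put $s=Q/\varepsilon$. Lemmas \ref{Lcone} and \ref{LV} give
\[
-\alpha+P/\varepsilon+H(t,x,s)\ge0\ge\alpha+P/\varepsilon+H(\tau,y,s).
\]
By \eqref{Vb} and \eqref{Veps}, $s$ and $|t-\tau|$ obey the bounds in \eqref{time}. Applying (A.2) at time $t\wedge\tau$, we get
\[
2\alpha\le H(t,x,s)-H(\tau,y,s)\le\varepsilon+\lambda(1+\|s\|)\sqrt m\le\varepsilon+\lambda\bigl(\sqrt V+4V/\varepsilon\bigr)\to0,
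\]
a contradiction.
\end{proof}

Under (A.2), let $\varphi_\sigma$ denote the solution on $G$ with terminal values $\sigma$, if it exists. By Lemma \ref{Lcomp}, it is unique, monotone in $\sigma$, and $1$-Lipschitz in $\sigma$ for the supremum norms.

Let $C_\tau(D)$ consist of the $\zeta\in C(D)$ that depend only on $x^\tau$. Such a $\zeta$ is constant on each set $D(\tau,x)$. Hence Lemma \ref{Lcomp} yields
\begin{equation}\label{shift}
\varphi_{\sigma+\zeta}(\tau,\cdot)=\varphi_\sigma(\tau,\cdot)+\zeta\qquad\text{for }\zeta\in C_\tau(D),\ \tau\in[\theta,T],
\end{equation}
whenever both solutions exist.

\begin{lemma}\label{Lnag}
Under {\rm(A.2)}, the domain $G$ is invariant if and only if it satisfies \eqref{N}.
\end{lemma}

\begin{proof}
The normals form cones. So, by \eqref{avg}, condition \eqref{N} says that
\begin{equation}\label{Nf}
p+\langle q,f_\rho(t,x)\rangle\le0
\end{equation}
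for all $\rho\in\cR$ and all normals. If $G$ is invariant, we obtain \eqref{Nf} by differentiating the functional that defines the normal along a $\rho$-characteristic.

Conversely, assume \eqref{Nf}, and fix $\rho$ and $(t_0,x_0)\in[\theta,T)\times D$. Extend each component $F$ of $f_\rho$ to $[0,T]\times C$ by
\[
(t,y)\mapsto\min_{x\in D}\bigl(F(t,x)+\Lambda_0\|x^t-y^t\|_\infty\bigr),
\]
where $\Lambda_0$ is a Lipschitz constant of $f_\rho$. The extension $f$ is continuous and globally Lipschitz with respect to the stopped path, with some constant $\Lambda$. Picard iteration gives $z\in C$ with $z^{t_0}=x_0^{t_0}$ and $\dot z=f(\xi,z)$ on $[t_0,T]$. We must show that $z\in D$.

Fix $T'\in(t_0,T)$ and $\eta\in(0,1)$, and put $c=2+4\|x_0-z\|_\infty^2$. Choose $k$ so large that:
\begin{itemize}
\item \eqref{keta} holds for the compact set $D\cup\{z\}$;
\item $\sqrt{c/k}<T-T'$;
\item $\|f(t,y)-f(\tau,y)\|\le\eta$ for $y\in D\cup\{z\}$ and $|t-\tau|\le\sqrt{c/k}$.
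\end{itemize}
The function
\[
W(\tau)=\min_{(t,x)\in G}V(t,x,\tau,z),\qquad\tau\in[t_0,T'],
\]
is continuous. The choice $(t,x)=(\tau,x_0)$ shows that $W\le c$ and $W(t_0)\le2\eta$. A minimizer $(t,x)$ satisfies $|t-\tau|\le\sqrt{c/k}$, so $t<T$. By Lemma \ref{LV}, $(-P,-Q)$ is a normal at $(t,x)$.

Keep this minimizer fixed as $\tau$ increases. By \eqref{Nf} and \eqref{Vb}, the upper right Dini derivative of $W$ satisfies
\begin{align*}
D^+W(\tau)&\le-P-\langle Q,f(\tau,z)\rangle\le\langle Q,f(t,x)-f(\tau,z)\rangle\\
&\le4\sqrt{W(\tau)}\,\bigl(\Lambda\sqrt{W(\tau)}+\eta\bigr)\le4\Lambda W(\tau)+4\sqrt c\,\eta .
\end{align*}
Hence $W(T')\le(2+4\sqrt c\,T)e^{4\Lambda T}\eta$. Let $\eta\to0$. By \eqref{Vb} and compactness, some path in $D$ agrees with $z$ on $[-h,T']$. Letting $T'\uparrow T$ and using compactness again gives $z\in D$.
\end{proof}

\section{Proofs}\label{S5}

\begin{proof}[Proof of Theorem \ref{T1}]
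The argument applies to any domain $G=G_\theta(D)$, and we will use it in that generality. Uniqueness and closedness of $\Sigma(D)$ follow from Lemmas \ref{Lcomp} and \ref{Lstab}. Lemma \ref{Lnag} gives (iii)$\Leftrightarrow$(iv). Clearly, (i) implies (ii) and (v).

\smallskip
\emph{Step 1: {\rm(ii)}$\Rightarrow${\rm(iii)}.}
Since $\Sigma(D)$ is closed, it contains a closed ball with some centre $\sigma$ and radius $r>0$. Put $\varphi=\varphi_\sigma$. Let a $ci$-smooth $\psi$ attain its maximum over $G$ at $g_0=(t_0,x_0)$, $t_0<T$, with $\psi(g_0)=0$. Given $s\in\R^n$, set
\[
\chi_2(t,x)=\varphi(g_0)+\langle s,x(t)-x_0(t_0)\rangle,\qquad\chi_1=\chi_2+\psi .
\]
Then $\chi_1\le\chi_2$ on $G$, and both equal $\varphi(g_0)$ at $g_0$.

For $t_1\in(t_0,T)$, let $\zeta_j\in C_{t_1}(D)$ be the function $\chi_j(t_1,\cdot)-\varphi(t_1,\cdot)$ truncated to the range $[-r,r]$. The solutions $\varphi_j=\varphi_{\sigma+\zeta_j}$, $j=1,2$, exist. If $t_1$ is close to $t_0$, the truncation is inactive on $D(g_0)$. Then \eqref{shift} gives
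\[
\varphi_j(t_1,\cdot)=\chi_j(t_1,\cdot)\quad\text{on }D(g_0).
\]
Lemma \ref{Lcomp} yields $\varphi_1(g_0)\le\varphi_2(g_0)$. Using \eqref{exp} and letting $t_1\downarrow t_0$, we obtain $\cH\chi_1(g_0)\le\cH\chi_2(g_0)$. This is \eqref{N}.

\smallskip
\emph{Step 2: barriers under {\rm(iii)}.}
For $ci$-smooth $\chi$ and $\psi$, condition \eqref{N} with $s=\nabla\psi$ gives
\begin{equation}\label{cons}
\cH\chi(g)\le\cH\psi(g)\quad\text{if $\chi-\psi$ attains its maximum over $G$ at $g=(t,x)$, $t<T$.}
\end{equation}
So a $ci$-smooth $\chi$ is a subsolution if $\cH\chi\ge0$ on $G$ for $t<T$, and a supersolution if $\cH\chi\le0$ there.

Fix $\sigma\in C(D)$. For $y\in D$ and $\varepsilon>0$, compactness gives $k$ such that $|\sigma-\sigma(y)|\le\varepsilon+k\gamma_{(T,y)}(T,\cdot)$ on $D$. Put
\[
\chi^\pm=\sigma(y)\pm\bigl(\varepsilon+k\gamma_{(T,y)}+M(T-t)\bigr).
\]
For large $M$, $\chi^-$ is a subsolution and $\chi^+$ is a supersolution. Also, $\chi^-(T,\cdot)\le\sigma\le\chi^+(T,\cdot)$.

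\smallskip
\emph{Step 3: {\rm(iii)}$\Rightarrow${\rm(i)}.}
Let $U$ be the supremum of all subsolutions $u$ with $u(T,\cdot)\le\sigma$. Let $U^*$ and $U_*$ be its semicontinuous envelopes on $G$. By Lemma \ref{Lcomp}, $\chi^-\le U_*\le U^*\le\chi^+$ for all $y$ and $\varepsilon$. Hence $U_*(T,\cdot)=U^*(T,\cdot)=\sigma$. By Lemma \ref{Lstab}, $U^*$ is a subsolution, so $U=U^*$.

Suppose that $U_*-\psi$ attains its minimum, equal to zero, at $g=(t,x)$, where $t<T$ and $\cH\psi(g)>0$. Choose $r>0$ such that the set $\{\gamma_g\le r\}\cap G$ avoids time $T$ and $\cH(\psi-\gamma_g)>0$ on it. Put $\chi=\psi-\gamma_g+r$. Outside this set, $\chi<\psi\le U$.

We claim that $U\vee\chi$ is a subsolution. Let a test functional touch it from above at some point. If $U\ge\chi$ there, the test functional touches $U$. Otherwise it touches $\chi$ at a point where $\cH\chi>0$, and \eqref{cons} applies. This proves the claim.

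The terminal values of $U\vee\chi$ are $\sigma$, so $\chi\le U$ and therefore $\chi\le U_*$. This contradicts $\chi(g)=U_*(g)+r$. Thus $U_*$ is a supersolution. Lemma \ref{Lcomp} gives $U\le U_*$, so $U$ is a solution.

\smallskip
\emph{Step 4: {\rm(v)}$\Rightarrow${\rm(iii)}.}
By the symmetry noted in Section \ref{S4}, we may assume that $H$ is concave in $s$. Let $\varphi$ be a solution. Let $(p,q)$ be a normal at $g$, given by a functional $\psi$ with a strict maximum at $g$. As $\varphi$ is bounded, the maximum points $g_j$ of $\varphi+j\psi$ converge to $g$. The derivatives $(p_j,q_j)$ of $\psi$ at $g_j$ converge to $(p,q)$. The subsolution inequality reads $H(g_j,-jq_j)\ge jp_j$. By concavity, for every $r\in\R^n$,
\[
H\bigl(g_j,(1-1/j)r-q_j\bigr)\ge(1-1/j)H(g_j,r)+p_j .
\]
Letting $j\to\infty$ and taking $r=s+q$ gives \eqref{N}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
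By Theorem \ref{T1}, $f_\rho(t,x)$ is the right derivative at $t$ of a path in $D$, for $t<T$. Hence $\|f_\rho\|\le L$ on $[0,T]\times D$, and \eqref{avg} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1: statement {\rm(i)}.}
Let $\varphi$ be a solution on a domain $G_\theta(D)\subset G(E)$ with terminal values $\sigma|_D$. Its extensions by $-\infty$ and $+\infty$ are a subsolution and a supersolution on $G(E)$. By Lemma \ref{Lcomp},
\begin{equation}\label{restr}
\varphi=\varphi_\sigma\quad\text{on }G_\theta(D).
\end{equation}
This proves necessity in (i).

Conversely, suppose that all extensions give the same restriction, and let $\sigma$ be one of them. The solutions with data $\sigma-j\dist(\cdot,D)$ decrease in $j$ and equal $\varphi_\sigma$ on $G(D)$. For $g\in G(E)\setminus G(D)$, the compact sets $E(g)$ and $D$ are disjoint. So these solutions tend to $-\infty$ at $g$, by Lemma \ref{Lcomp}. Lemma \ref{Lstab} shows that $\varphi_\sigma|_{G(D)}$ is a subsolution on $G(D)$. The data $\sigma+j\dist(\cdot,D)$ give the supersolution property.

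\smallskip
\emph{Step 2: sufficiency in {\rm(ii)}.}
Put $X=X(g_0)$. We show that $G_{t_0}(X)$ is invariant. Take $z\in X$, $t\in[t_0,T)$, and $\rho\in\cR$, and approximate $z$ by piecewise characteristics $z_j$ from $g_0$. The $\rho$-characteristics from $(t,z_j)$ in $E$ are again piecewise characteristics from $g_0$. A subsequence converges to a path in $X$. By the integral form of the equation, this path is a $\rho$-characteristic from $(t,z)$.

By Theorem \ref{T1}, there is a solution on $G_{t_0}(X)$ with data $\sigma|_X$. Now \eqref{restr} shows that $\varphi_\sigma(g_0)$ depends only on $\sigma|_X$.

\smallskip
\emph{Step 3: the support of a value.}
For $g\in G(E)$, call a relatively open set $O\subset E$ \emph{null for $g$} if $\varphi_\sigma(g)=\varphi_{\sigma'}(g)$ whenever $\sigma=\sigma'$ outside $O$. Let $K(g)$ be the complement in $E$ of the union of all null sets.

If $\sigma=\sigma'$ on $K(g)$, then $\varphi_\sigma(g)=\varphi_{\sigma'}(g)$. Indeed, $\sigma'-\sigma$ is a uniform limit of continuous functions whose supports avoid $K(g)$. By a partition of unity, each of these is a finite sum of continuous functions supported in null sets. Add the summands to $\sigma$ one at a time, and then use continuity of $\sigma\mapsto\varphi_\sigma(g)$.

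It follows that $K(g)\neq\varnothing$, because adding a constant to $\sigma$ changes the value. Lemma \ref{Lcomp} gives $K(g)\subset E(g)$. Passing through $\sigma\wedge\sigma'$, we also get
\begin{equation}\label{mono}
\sigma\le\sigma'\text{ on }K(g)\quad\Longrightarrow\quad\varphi_\sigma(g)\le\varphi_{\sigma'}(g).
\end{equation}
Any closed set $Y$ with the property in (ii) contains $K=K(g_0)$, since $E\setminus Y$ is null for $g_0$. It remains to prove that $X\subset K$.

\smallskip
\emph{Step 4: supports can be concatenated.}
We claim that
\begin{equation}\label{concat}
K(\tau,y)\subset K\qquad\text{for all }y\in K,\ \tau\in[t_0,T).
\end{equation}
By \eqref{shift}, every $\zeta\in C_\tau(E)$ equals $\varphi_\sigma(\tau,\cdot)$ for some $\sigma$. By Lemma \ref{Lcomp}, the formula $S(\zeta)=\varphi_\sigma(g_0)$ then defines a monotone functional $S$ on $C_\tau(E)$.

Suppose that some $O$ is null for $g_0$ but not for $(\tau,y)$. Take $\sigma$ and $\sigma'$ that agree outside $O$ and give different values at $(\tau,y)$. Replacing them by their minimum and maximum, we may assume $\sigma\le\sigma'$. Then
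\[
\beta=\varphi_{\sigma'}(\tau,\cdot)-\varphi_\sigma(\tau,\cdot)\in C_\tau(E),\qquad\beta\ge0,\qquad\beta(y)>0 .
\]
For $\zeta\in C_\tau(E)$, the data $\sigma+\zeta-\varphi_\sigma(\tau,\cdot)$ and $\sigma'+\zeta-\varphi_\sigma(\tau,\cdot)$ agree outside $O$. By \eqref{shift}, their solutions equal $\zeta$ and $\zeta+\beta$ at time $\tau$. Hence $S(\zeta+\beta)=S(\zeta)$ for every $\zeta$, and so
\begin{equation}\label{per}
S(\zeta+j\beta)=S(\zeta)\qquad\forall\zeta\in C_\tau(E),\ j\in\mathbb Z .
\end{equation}

Put $O'=\{\beta>\beta(y)/2\}$, and let $\sigma_1=\sigma_2$ outside $O'$. For $x\notin O'$, the set $E(\tau,x)$ avoids $O'$, so $\varphi_{\sigma_1}(\tau,x)=\varphi_{\sigma_2}(\tau,x)$. Therefore
\[
|\varphi_{\sigma_1}(\tau,\cdot)-\varphi_{\sigma_2}(\tau,\cdot)|\le j\beta\quad\text{on }E
\]
for some $j\in\mathbb N$. Monotonicity of $S$ and \eqref{per} give $\varphi_{\sigma_1}(g_0)=\varphi_{\sigma_2}(g_0)$. Thus $O'$ is null for $g_0$, which contradicts $y\in O'\cap K$. So every set null for $g_0$ is null for $(\tau,y)$, and \eqref{concat} follows.

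\smallskip
\emph{Step 5: the support is invariant.}
Let a $ci$-smooth $\psi$ attain its maximum, equal to zero, over $G_{t_0}(K)$ at $g=(\tau,y)$, where $y\in K$ and $\tau<T$. Given $s\in\R^n$, put $\chi_2(t,x)=\langle s,x(t)\rangle$ and $\chi_1=\chi_2+\psi$. For $t_1\in(\tau,T)$, set
\[
\sigma_j=\chi_j(t_1,\cdot)-\varphi_0(t_1,\cdot),\qquad j=1,2,
\]
where $\varphi_0$ is the $E$-solution with zero data. By \eqref{shift}, $\varphi_{\sigma_j}(t_1,\cdot)=\chi_j(t_1,\cdot)$ on $E$. Also, $\sigma_1\le\sigma_2$ on $K$. So \eqref{concat} and \eqref{mono} give $\varphi_{\sigma_1}(g)\le\varphi_{\sigma_2}(g)$.

Apply \eqref{exp} on $G(E)$ and let $t_1\downarrow\tau$. We obtain $\cH\chi_1(g)\le\cH\chi_2(g)$. Thus $G_{t_0}(K)$ satisfies \eqref{N}, and it is invariant by Lemma \ref{Lnag}.

This domain contains $g_0$, and characteristics in $E$ are unique. By induction on the number of pieces, $K$ contains every piecewise characteristic from $g_0$ in $E$. Since $K$ is closed, $X\subset K$.
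\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
Apply \eqref{test} to a solution $\varphi$, with $\chi(t,x)=\langle s,x(t)\rangle$ and with $c$ equal to the maximum in the statement. This gives
\[
c\,(t_1-t_0)\ge-2\max_{G(D)}|\varphi|-2\|s\|\max_{x\in D}\|x\|_\infty ,
\]
which is the first inequality. The second is symmetric.

For the last claim, choose $g_0$ with $t_0<T$ and $e\in\R^n$ such that $\langle A(g_0)e,e\rangle\ne0$. For $t_1$ close to $t_0$, the function $\langle Ae,e\rangle$ has constant sign and is bounded away from zero on $\Gamma_{t_1}$. One of the two inequalities then fails for $s=\mu e$ with $\mu$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Every $\sigma\in C(D_i)$ extends continuously to $C$. So $\Sigma(D_i)=C(D_i)$, and Theorem \ref{T1} applies.

(ii) Fix a continuous $\sigma\colon C\to\R$. Define $\Phi(t,x)$ as the value at $(t,x)$ of the $E$-solution with data $\sigma|_E$, where $E$ is any compact invariant set containing $x$. Any two such sets lie in a third one, so $\Phi$ is well defined by \eqref{restr}. It is continuous and non-anticipative, because a convergent sequence of paths and its limit lie in one set of the kind given by (B.2).

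By \eqref{restr}, every viscosity $D$-solution with data $\sigma|_D$, for any compact $D$, equals $\Phi$ on $G(D)$. By density and continuity, every viscosity $\{D_i\}$-solution with data $\sigma$ equals $\Phi$. If all $D_i$ are invariant, then $\Phi$ is such a solution. The sets given by (B.2) form an admissible family of invariant sets.

(iii) By \eqref{avg} and (B.3), for a.e.\ $t$ and all $\rho$,
\[
\langle x(t),f_\rho(t,x)\rangle\le c(t)(1+\|x^t\|_\infty^2),\qquad\|f_\rho(t,x)\|\le c_R(t)\quad\text{if }\|x^t\|_\infty\le R .
\]
Let $K\subset C$ be compact. Let $Z$ consist of the paths that follow some $x\in K$ up to a time $t\in[0,T]$ and then solve, on each interval of a finite partition of $[t,T]$, either $\dot z=0$ or some equation $\dot z=f_\rho(\xi,z)$. The set $Z$ contains $K$ and is closed under stopping. Gronwall's inequality gives
\begin{equation}\label{gron}
1+\|z\|_\infty^2\le R^2:=\Bigl(1+\max_{x\in K}\|x\|_\infty^2\Bigr)\exp\Bigl(2\int_0^Tc(\xi)\rd\xi\Bigr),\qquad z\in Z .
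\end{equation}
Then $\|\dot z\|\le c_R$ a.e.\ on $[t,T]$, so $Z$ is relatively compact.

Take $z\in Z$, $\tau<T$, and $\rho\in\cR$. Let $\vartheta\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,R]$, and zero on $[R+1,\infty)$. Schauder's theorem gives a solution of
\[
\dot y(\xi)=\vartheta(\|y^\xi\|_\infty)f_\rho(\xi,y),\qquad y^\tau=z^\tau,
\]
in the compact convex set of continuations with $\|\dot y\|\le c_{R+1}$ a.e. Estimate \eqref{gron} also holds for $y$. So $y$ is a $\rho$-characteristic from $(\tau,z)$, and $y\in Z$. Passing to limits as in Step 2 of the proof of Theorem \ref{T2}, we see that the closure of $Z$ is invariant. It is also closed under stopping, which proves (B.2).

If the $c_R$ are constant and $K$ is equi-Lipschitz, this closure is equi-Lipschitz on $[0,T]$. For the last claim, apply the construction to the sets of $j$-Lipschitz paths with $\|x(-h)\|\le j$, $j\in\mathbb N$.
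\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The function $\ell$ is lower semicontinuous, hence measurable. If it is integrable, (B.3) holds with $c=c_R=\ell$. If it is bounded, these functions may be taken constant. So both sufficiency claims follow from Theorem \ref{T3}. Necessity of boundedness follows from Corollary \ref{C1}.

Suppose that a solving family exists. Then there is a compact invariant set $D$. Choose a sequence $\rho_j\in\cR$ that, for each ball of integer radius centred at the origin, contains a $C^1$-dense subset of the densities supported in that ball. For a coordinate vector $e=\pm e_i$, put
\[
\ell_e(t)=\sup_{\rho\in\cR}\langle e,f_\rho(t)\rangle,\qquad\ell_{e,J}(t)=\max_{j\le J}\langle e,f_{\rho_j}(t)\rangle .
\]
The continuous functions $\ell_{e,J}$ increase to $\ell_e$. On each interval of a fine partition of $[0,T]$, use a density that attains the maximum at the left endpoint. The resulting piecewise characteristics $z\in D$ have $\langle e,z(T)-z(0)\rangle$ arbitrarily close to $\int_0^T\ell_{e,J}$. Hence
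\[
\int_0^T\ell_{e,J}(t)\rd t\le2\max_{x\in D}\|x\|_\infty .
\]
By monotone convergence, each $\ell_e$ is integrable. Finally, $\ell=\sup_\rho\|f_\rho\|\le\sum_{i=1}^n(\ell_{e_i}\vee\ell_{-e_i})$, so $\ell$ is integrable.
\end{proof}

\end{document}
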